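# Worst-Case Limits of Real Preconditioners of Bounded Degree for Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many preconditioners for the complex symmetric system $(W+\mathrm iT)u=c$ avoid the Schur complement $W+TW^{-1}T$ and solve only with real polynomials of low degree in $W$ and $T$. We show that, without a definiteness assumption, this strategy cannot improve the worst-case order of convergence. For every degree bound $d$, all sufficiently large $\kappa$ and every $k$, we construct a system with condition number at most $\kappa$ on which any $k$ such products and solves, combined linearly in any way, leave a relative residual of at least $\frac12\exp(-C_dk/\kappa)$. The parameters may be adaptive, random, or optimised with full knowledge of the matrix. Thus for fixed $d$ the unpreconditioned normal equations already attain the optimal order. We also treat the subclass $T\succeq-\chi\,\sigma_{\min}(W+\mathrm iT)I$ with known bounds. For fixed $d\ge2$ and sufficiently large $\chi\le\kappa$, its optimal worst-case cost with randomisation is linear in $\chi$, up to factors logarithmic in $\kappa$.

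**AMS subject classifications:** 65F08, 65F10, 15A54, 65Y20

**Key words:** Complex symmetric linear systems, block preconditioner, Schur complement, lower bound, noncommutative polynomial.

## 1. Introduction

This article concerns the linear algebraic system
$$Au=c,\qquad A=W+\mathrm iT, \tag{1.1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric and $A$ is nonsingular. Norms are Euclidean unless indicated, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. A common strategy is to pass to the real form
$$\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}\operatorname{Re}u\\ \operatorname{Im}u\end{pmatrix}=\begin{pmatrix}\operatorname{Re}c\\ \operatorname{Im}c\end{pmatrix} \tag{1.2}$$
and precondition it using real systems of order $n$.

When $W$ and $T$ are positive semidefinite and one of them is definite, this works very well. The methods of Axelsson and Kucherov [2], Bai *et al.* [3] (PMHSS) and Hezari *et al.* [12] (PGSOR) have convergence factors bounded away from one. When only $T$ is positive definite, the HSS iteration [4] has a bound depending on $\sqrt{\operatorname{cond}(T)}$. Block preconditioners for that case are reviewed and extended by Makhdomi and Salkuyeh [17].

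Liao and Zhang [15] dropped definiteness altogether. For nonsingular $W$, block elimination solves (1.2) exactly using $W$ and the dense Schur complement $W+TW^{-1}T$ (cf. Ref. [7]). They discarded the term $TW^{-1}T$ and obtained the block multiplicative (BM) preconditioner
$$P_{\rm BM}=\begin{pmatrix}W-\frac1\alpha T^2&-T\\ \frac1\alpha WT&W\end{pmatrix},$$
which needs two solves with $W$. The iteration converges when the spectral radius of $W^{-1}T$ is below one. A variant (VBM) treats dominant $T$, and another (PBM) solves with $\omega W+T$ when neither part clearly dominates. This raises the question of whether some better choice of block factors, still free of nested inverses, is efficient for all systems (1.1).

We prove that the answer is negative for factors of any fixed degree. Allow products and exact solves with arbitrary real polynomials of degree at most $d$ in $W$ and $T$, a different one at each step, and arbitrary linear combinations of the results. Theorem 3.1 shows that reducing the residual by a factor $\varepsilon$ on all systems with $\operatorname{cond}(A)\le\kappa$ requires
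$$\Omega_d\big(\kappa\log(1/\varepsilon)\big)$$
steps as $\kappa\to\infty$. The conjugate gradient method for the normal equations attains this order without any solve. Corollary 4.1 refines the result: up to logarithmic factors, the worst-case cost is governed by the depth of the origin inside the field of values of $A$, measured in units of $\sigma_{\min}(A)$.

The closest earlier lower bounds concern matrix-vector products alone. Dereziński *et al.* [8] proved the bound $\Omega(\kappa\log(1/\varepsilon))$ using real symmetric matrices, and Chen *et al.* [5] treated normal matrices. Their bounds cover all black-box algorithms, whereas ours requires the iterates to lie in the span of the computed vectors. However, such examples cannot withstand real solves. If $A$ in (1.1) is normal, then $A^{-1}=(W-\mathrm iT)(W^2+T^2)^{-1}$, so our proof has to exploit noncommutativity. On the algebraic side, Reutenauer [19] showed that exact formulas for the inverse of a generic noncommutative matrix need nested inversions, and Helton *et al.* [11] related the factors of a noncommutative polynomial to its determinantal zeros. Those results are qualitative, while we need an estimate that is uniform over all polynomials of a given degree.

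Section 2 defines the class of methods, and Section 3 proves the lower bound. Section 4 gives a method that nearly attains it for each depth of the origin. Section 5 contains final remarks.

## 2. Real Polynomial Methods and their Implementation

Let $\mathcal F_j$ be the space of complex polynomials of degree at most $j$ in two noncommuting variables $x_1,x_2$. The words of length at most $j$ form a basis, so $\dim\mathcal F_j=2^{j+1}-1$. A polynomial is *real* if its coefficients are real.

**Method 2.1.** (A real polynomial method of degree $d$.) Put $\mathcal V_0=\operatorname{span}\{c,\bar c\}$. For $j=1,\dots,k$, perform the following step:

(1) choose a real $p_j\in\mathcal F_d$ and a vector $v_j\in\mathcal V_{j-1}$;

(2) compute either $z_j=p_j(W,T)v_j$ or, if this matrix is nonsingular, $z_j=p_j(W,T)^{-1}v_j$;

(3) set $\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{z_j,\bar z_j\}$.

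Return any $u_k\in\mathcal V_k$.

No restriction is placed on how the choices are made. The spaces are closed under conjugation, so real and imaginary parts may be processed separately.

With zero initial guess, the BM, VBM, PBM and PGSOR iterations have degree one. So does PMHSS with weight matrix $I$, $W$ or $T$. The HSS iteration has degree two, because
$$(H+\mathrm i\alpha I)^{-1}=(H-\mathrm i\alpha I)(H^2+\alpha^2I)^{-1} \tag{2.1}$$
for real symmetric $H$ and $\alpha>0$. Inner matrices such as $\alpha T+W^2$ and $W^2+T^2$ also have degree two. Acceleration by GMRES or flexible GMRES stays within the class.

For comparison, $j$ iterations of the conjugate gradient method for $A^*Au=A^*c$ (CGNR) use at most $4j$ products with $W$ or $T$. When $\operatorname{cond}(A)\le\kappa$, they give the relative residual bound
$$2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j \tag{2.2}$$
(cf. Ref. [20]).

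## 3. A Convergence Barrier for Real Polynomial Methods

Fix $d\ge2$, and put $m=2^d-1$ and $N=4m^2+2$. In this section, $C$ denotes positive constants depending only on $d$. For $B\in\mathbb C^{N\times N}$, write $B=W_B+\mathrm iT_B$ with $W_B,T_B$ Hermitian, and define
$$f_p(B,w)=\det p(W_B+wI,T_B).$$

The hard system will be a direct sum of symmetrised copies of $B+wI$, where $w\in[-1,1]$ and $B$ has an eigenvalue $\lambda(B)$ close to the real axis. Every computed vector is a rational function of $w$, whose poles come from the zeros of the $f_{p_j}$. Rapid convergence requires these poles to stay close to $-\lambda(B)$ as $B$ varies. We show that this is impossible, by moving $\lambda(B)$ while keeping a given pole fixed.

We first choose a base point.

**Lemma 3.1.** *Let $\mathcal Z$ be the set of $B$ for which some subspace $V$ with $1\le\dim V\le m$ satisfies*
$$\dim(V+W_BV+T_BV)<2\dim V .$$
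*Then $\mathcal Z$ is closed. There is $B_0\notin\mathcal Z$ such that $0$ is a simple eigenvalue of $B_0$, all other eigenvalues have modulus at least $3$, and $T_{B_0}$ is nonsingular.*

*Proof.* We have $B\in\mathcal Z$ exactly when, for some $s\le m$, there are subspaces $V\subseteq V'$ of dimensions $s$ and $2s-1$ with $BV\subseteq V'$ and $B^*V\subseteq V'$. Such pairs form a compact manifold of real dimension at most $2N(2s-1)$. Compactness shows that $\mathcal Z$ is closed.

For a fixed pair, in an adapted orthonormal basis, the conditions say that two disjoint blocks of $B$ vanish, each with $s(N-2s+1)$ complex entries. Hence $\mathcal Z$ is a finite union of smooth images of manifolds of real dimension at most
$$2N(2s-1)+2N^2-4s(N-2s+1)\le 2N^2-2N+8m^2=2N^2-4 .$$
The matrices with simple eigenvalue $0$ and nonsingular $T_B$ form a manifold of real dimension $2N^2-2$. It is nonempty, since it contains $\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)\oplus\mathrm iI$. So it has a point outside $\mathcal Z$, and a large positive multiple of that point serves as $B_0$. □

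Fix unit vectors $y_\pm$ with $(W_{B_0}\pm\mathrm iT_{B_0})y_\pm=0$. They are the right and left null vectors of $B_0$. The next lemma is where the reality of the inner matrices is essential.

**Lemma 3.2.** *Let $p\in\mathcal F_d$ be real and nonzero, $\mu\in\mathbb C$ and $s\ge d$. For either sign, there are $X_1,X_2\in\mathbb C^{s\times s}$ such that $X_1\pm\mathrm iX_2$ is singular and $p(X_1+\mu I,X_2)$ is nonsingular.*

*Proof.* The claim is trivial for constant $p$. Otherwise let $\hat p$ be the homogeneous part of top degree $e$. With indices modulo $s$, define weighted cyclic shifts by $X_1\mathbf e_j=\xi_j\mathbf e_{j+1}$ and $X_2\mathbf e_j=\eta_j\mathbf e_{j+1}$, and put $\zeta_j=(\xi_j,\eta_j)$. Then
$$\hat p(X_1,X_2)\mathbf e_j=P(\zeta_{j+e-1},\dots,\zeta_j)\,\mathbf e_{j+e},$$
where $P$ is a nonzero real multilinear form and its arguments are distinct.

Set $\zeta_1=(1,\pm\mathrm i)$, so that $(X_1\pm\mathrm iX_2)\mathbf e_1=0$. Inserting this value in one argument of $P$ gives $P_1\pm\mathrm iP_2$, where the forms $P_1,P_2$ are real and not both zero. Thus all $s$ coefficients above are nonzero for generic $\zeta_2,\dots,\zeta_s$, and $\hat p(X_1,X_2)$ is nonsingular. Multiplying $X_1$ and $X_2$ by a large number makes the terms of lower degree negligible. □

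We also need the following known description of singular linear pencils.

**Lemma 3.3** (cf. Refs. [6, 10]). *Let $L_0,L_1,L_2\in\mathbb C^{m\times m}$. If $\sum_iL_i\otimes X_i$ is singular for every $s$ and all $X_0,X_1,X_2\in\mathbb C^{s\times s}$, then some subspace $Y\subseteq\mathbb C^m$ satisfies $\dim(L_0Y+L_1Y+L_2Y)<\dim Y$.*

Call a real $p\in\mathcal F_d$ *regular* if:

(i) the coefficient of $x_1^d$ is nonzero, so that $f_p(B,\cdot)$ always has degree $Nd$;

(ii) the discriminant $\Delta_p(B)$ of $f_p(B,\cdot)$ is not identically zero;

(iii) the part of $p$ of degree $d$ is not a product of two nonconstant homogeneous complex polynomials.

Regular polynomials are dense among the real ones, because each condition holds on a nonempty Zariski open set. For (i) and (ii), take $\prod_{j=1}^d(x_1-j)$ and a diagonal $B$ with distinct entries in $(0,1)$. Condition (iii) says that each coefficient matrix obtained by cutting the words at a fixed interior position has rank at least two. This holds for $x_1^d+x_2^d$.

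The following lemma gives a uniform separation between $y_\pm$ and the space generated by a null vector of an inner matrix.

**Lemma 3.4.** *There are $\gamma>0$ and a neighbourhood $\mathcal U$ of $B_0$ with the following property. Let $p$ be regular, $B\in\mathcal U$, $|\mu|\le2$, and $p(W_B+\mu I,T_B)v=0$ with $v\neq0$. Then*
$$\mathcal K=\{q(W_B,T_B)v:\ q\in\mathcal F_{d-1}\}$$
*has dimension $m$, and $\operatorname{dist}(y_\pm,\mathcal K)\ge\gamma$.*

*Proof.* Write $p^\mu(x_1,x_2)=p(x_1+\mu,x_2)$. We only consider neighbourhoods disjoint from $\mathcal Z$.

*Dimension.* Put $\mathcal K_j=\{q(W_B,T_B)v:q\in\mathcal F_j\}$. Since $B\notin\mathcal Z$, we have $\dim\mathcal K_{j+1}\ge2\dim\mathcal K_j$ for $j\le d-1$.

Suppose that a nonzero $q$ annihilating $v$ has minimal degree $e$, with $1\le e\le d-1$. Then $\dim\mathcal K_{e-1}=2^e-1$, so $\dim\mathcal K_d\ge2^{d-e+1}(2^e-1)$. The annihilators of $v$ in $\mathcal F_d$ therefore form a space of dimension at most $2^{d-e+1}-1$. This space contains $\mathcal F_{d-e}\,q$, which has exactly that dimension. Hence $p^\mu=q'q$ for some $q'$, and comparison of the top degree parts contradicts (iii). Thus $\dim\mathcal K=m$.

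*Linearisation.* Write $p^\mu=q_0+x_1q_1+x_2q_2$ with $q_i\in\mathcal F_{d-1}$. Identify $\mathcal F_{d-1}$ with $\mathbb C^m$ through its words, and regard $\Phi\in\mathbb C^{s\times m}$ as a linear map on this space. For a pair $X=(X_1,X_2)$ of $s\times s$ matrices, consider the $m$ vectors
$$\Phi(x_i\pi)-X_i\Phi(\pi),\qquad \Phi(q_0)+X_1\Phi(q_1)+X_2\Phi(q_2),$$
where $i=1,2$ and $\pi$ runs over the words of length at most $d-2$. They are the columns of
$$\mathcal L_X(\Phi)=\Phi L_0+X_1\Phi L_1+X_2\Phi L_2$$
for certain $L_i\in\mathbb C^{m\times m}$ independent of $s$ and $X$.

The first $m-1$ expressions are block unitriangular in the values of $\Phi$ at nonempty words. Eliminating these values leaves $p^\mu(X)\Phi(1)$, so $\det\mathcal L_X=\pm\det p^\mu(X)$. By Lemma 3.2 this is not identically zero. Consequently the $3m\times m$ matrix $L$ obtained by stacking the $L_i$ has rank $m$.

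For $X=(W_B,T_B)$, the map $q\mapsto q(W_B,T_B)v$ lies in the kernel of $\mathcal L_X$. Write its matrix as $QR$, where $Q$ is an orthonormal basis of $\mathcal K$ and $R$ is nonsingular. Replace $L_i$ by $RL_iS$, with a nonsingular $S$ chosen to make the columns of $L$ orthonormal. Then
$$QL_0+W_BQL_1+T_BQL_2=0,\qquad \det\mathcal L_X=\beta\det p^\mu(X), \tag{3.1}$$
where, for each size $s$, the factor $\beta\ne0$ is independent of $X$.

*Compactness.* If the lemma fails, there is a sequence of such data with $B\to B_0$ and $\operatorname{dist}(y_\pm,\mathcal K)\to0$ for one fixed sign. Normalise the coefficient vectors of the polynomials to unit length. Pass to a subsequence along which $p,\mu,Q,L$ converge, and use the same letters for the limits. The limit $p$ is real and nonzero, though not necessarily regular. The first identity in (3.1) holds at $B_0$, the columns of $Q$ and $L$ are orthonormal, and $y_\pm=Q\xi$ with $\xi\ne0$.

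We claim that the limiting determinant $\det\mathcal L_X$ is not identically zero for some size $s$. Otherwise the hypothesis of Lemma 3.3 holds for $X_0=I$, hence for nonsingular $X_0$, and by continuity for all $X_0$. Let $Y$ be the resulting subspace and $Y'=L_0Y+L_1Y+L_2Y$, which is nonzero since $L$ is injective. The map
$$(\xi_0,\xi_1,\xi_2)\maps;Q\xi_0+W_{B_0}Q\xi_1+T_{B_0}Q\xi_2 \tag{3.2}$$
on $(Y')^3$ has $LY$ in its kernel, and $\dim LY>\dim Y'$. Its rank is therefore less than $2\dim Y'$. Taking $V=QY'$ contradicts $B_0\notin\mathcal Z$, which proves the claim.

By taking direct sums we may assume $s\ge d$. Both determinants in (3.1) now converge to nonzero polynomials in $X$, the second by Lemma 3.2. Hence the second identity in (3.1) also holds in the limit, with $\beta\neq0$.

On $(\mathbb C^m)^3$ the map (3.2) has rank at least $2m$, so its kernel is exactly the range of $L$. This kernel contains $(0,\xi,\pm\mathrm i\xi)$, which therefore equals $L\eta$ for some $\eta\ne0$. It follows that
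$$\mathcal L_X(\Phi)\,\eta=(X_1\pm\mathrm iX_2)\Phi\xi\qquad\text{for all }\Phi .$$
If $X_1\pm\mathrm iX_2$ is singular, then $\mathcal L_X$ is not surjective, and (3.1) forces $p^\mu(X)$ to be singular. This contradicts Lemma 3.2. □

Near $B_0$, let $\lambda(B)$ be the simple eigenvalue with $\lambda(B_0)=0$. It is holomorphic in $B$, with derivative
$$\lambda'(B_0)E=\frac{y_-^*Ey_+}{y_-^*y_+}.$$
Let $y(B)$ be a corresponding unit left eigenvector, and let $\mathcal B_r$ be the open Frobenius ball of radius $r$ about $B_0$. Fix $\varrho>0$ so small that the closure of $\mathcal B_{3\varrho}$ lies in $\mathcal U$, and on this closure:

- $|\lambda(B)|\le\frac12$, and the other eigenvalues have modulus at least $2$;
- $T_B$ is nonsingular, and $|y(B)^*y_-|\ge0.95$;
- $|\lambda'(B)E-\lambda'(B_0)E|\le\gamma^4/2$ whenever $\|E\|_F\le1$.

For sufficiently small $\delta>0$, define
$$\mathcal S_\delta=\{B\in\mathcal B_\varrho:\ \delta\le\operatorname{Im}\lambda(B)\le2\delta\}.$$
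Since $\lambda$ is a submersion, $\operatorname{vol}\mathcal S_\delta\ge\delta/C$. Cramer's rule gives
$$\|B+wI\|\le C,\qquad \|(B+wI)^{-1}\|\le C/\delta\qquad(B\in\mathcal S_\delta,\ -1\le w\le1). \tag{3.3}$$

As usual in rational approximation, we measure the effect of a pole by a Green's function (cf. Ref. [18]). Write $w=(z+z^{-1})/2$ and $\mu=(z'+z'^{-1})/2$, with $|z|<1$ and $|z'|\le1$. The Green's function of the complement of $[-1,1]$ is
$$g(w,\mu)=\frac12\ln\Big(1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}\Big)\ge0 .$$
On $\Lambda_\delta=\{w:|w|\le\frac12,\ \delta\le|\operatorname{Im}w|\le2\delta\}$ we have $1-|z|\le5\delta$. Moreover, the mean of $g$ over a circle $|z|=r$ is $-\ln\max(r,|z'|)\le-\ln r$. Hence
$$g(w,\mu)\le C\delta\quad(w\in\Lambda_\delta,\ 2\le|\mu|\le\infty),\qquad \int_{\Lambda_\delta}g(w,\mu)\,d^2w\le C\delta^2\quad(\text{all }\mu), \tag{3.4}$$
where $d^2w$ denotes area. Counting zeros with multiplicity, put
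$$G_p(B)=\sum_{\mu:\,f_p(B,\mu)=0}\big[g(-\lambda(B),\mu)+g(-\lambda(B),\bar\mu)\big].$$

**Lemma 3.5.** *For every real $p\in\mathcal F_d$ with $f_p\not\equiv0$, the mean of $G_p$ over $\mathcal S_\delta$ is at most $C\delta$.*

*Proof.* It suffices to treat regular $p$. Indeed, if regular $p_j$ converge to $p$, then Hurwitz's theorem gives $G_p\le\liminf G_{p_j}$ almost everywhere, and Fatou's lemma applies. By (3.4), the zeros with $|\mu|\ge2$ contribute at most $C\delta$.

For the remaining zeros and $r\le3\varrho$, consider
$$\mathcal M_r=\{(B,\mu):\ B\in\mathcal B_r,\ \Delta_p(B)\ne0,\ f_p(B,\mu)=0,\ |\mu|<2\}.$$
This is a manifold with local coordinate $B$. We give it Lebesgue measure in that coordinate, so its volume is at most $Nd\operatorname{vol}\mathcal B_r$.

At $\theta=(B,\mu)\in\mathcal M_{3\varrho}$ the zero is simple, so the kernel of $p(W_B+\mu I,T_B)$ is a line $\mathbb Cv$ depending smoothly on $\theta$. Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$, with $\mathcal K$ as in Lemma 3.4. It is smooth because $\dim\mathcal K=m$. For $t\in\mathbb C$, define
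$$E(\theta)=\Pi y_-y_+^*\Pi,\qquad \Psi_t(\theta)=(B+tE(\theta),\,\mu).$$
Note that $\|E\|_F\le1$. We use three properties of $\Psi_t$, for $\theta\in\mathcal M_{2\varrho}$ and $|t|<\varrho$.

*(a) The zero stays fixed.* Both $E$ and $E^*$ vanish on $\mathcal K$. Therefore replacing $B$ by $B+tE$ does not change the action on $v$ of any word of length at most $d$. So $\mu$ remains a zero, with the same $v$ and $\mathcal K$. If $\Delta_p(B+tE)\ne0$, then $\Psi_t(\theta)\in\mathcal M_{3\varrho}$ and $\Psi_{-t}\Psi_t(\theta)=\theta$.

This condition holds for almost all $t$, since $\Delta_p(B+tE)$ is a nonzero polynomial in $\operatorname{Re}t$ and $\operatorname{Im}t$. By Fubini's theorem, for almost all $t$ the map $\Psi_t$ is a diffeomorphism from an open subset of $\mathcal M_{2\varrho}$ of full measure onto a subset of $\mathcal M_{3\varrho}$ containing almost all of $\mathcal M_\varrho$.

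*(b) The eigenvalue moves.* By Lemma 3.4,
$$|\lambda'(B_0)E|=\frac{\|\Pi y_-\|^2\|\Pi y_+\|^2}{|y_-^*y_+|}\ge\gamma^4 .$$
The derivative of $t\mapsto\lambda(B+tE)$ differs from $\lambda'(B_0)E$ by at most $\gamma^4/2$. This map is thus injective on the disc, with area Jacobian at least $\gamma^8/4$. Let $\phi(B,\mu)$ be the summand in $G_p$ when $\delta\le\operatorname{Im}\lambda(B)\le2\delta$, and zero otherwise. Then (3.4) gives
$$\int_{|t|<\varrho}\phi(\Psi_t\theta)\,d^2t\le C\delta^2 .$$

*(c) The Jacobian is a polynomial.* The Jacobian determinant $\mathcal J(\theta,t)$ of $\Psi_t$ is a polynomial in $\operatorname{Re}t$ and $\operatorname{Im}t$ of degree at most $2N^2$. By equivalence of norms on such polynomials,
$$\sup_{|t|<\varrho}|\mathcal J(\theta,t)|\le C\int_{|t|<\varrho}|\mathcal J(\theta,t)|\,d^2t .$$
This device is familiar from Kakeya problems (cf. Ref. [13]).

Change variables using (a), integrate over $t$, and apply (b) and (c):
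$$\begin{aligned}
\pi\varrho^2\int_{\mathcal M_\varrho}\phi
&\le\int_{\mathcal M_{2\varrho}}\int_{|t|<\varrho}\phi(\Psi_t\theta)\,|\mathcal J(\theta,t)|\,d^2t\,d\theta\\
&\le C\delta^2\int_{|t|<\varrho}\int_{\mathcal M_{2\varrho}}|\mathcal J(\theta,t)|\,d\theta\,d^2t
\ \le\ C\delta^2\,\pi\varrho^2\operatorname{vol}\mathcal M_{3\varrho}.
\end{aligned}$$
Thus $\int_{\mathcal M_\varrho}\phi\le C\delta^2$. Division by $\operatorname{vol}\mathcal S_\delta\ge\delta/C$ completes the proof. □

We can now prove the main result.

**Theorem 3.1.** *For every $d$ there are constants $C_d$ and $\kappa_d$ with the following property. For all $\kappa\ge\kappa_d$ and $k\ge1$, there is a system (1.1), with $T$ nonsingular and $\operatorname{cond}(A)\le\kappa$, on which every run of Method 2.1 with degree $d$ and $k$ steps satisfies*
$$\|c-Au_k\|\ge\tfrac12\exp(-C_dk/\kappa)\,\|c\| .$$

*Proof.* We may assume $d\ge2$.

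*The blocks.* For Hermitian $H$, the real symmetric matrix
$$\mathcal R(H)=\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix}$$
equals $U(H\oplus\bar H)U^*$, where $U=\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\-\mathrm iI&\mathrm iI\end{smallmatrix}\right)$. For real $w$, put
$$W(B,w)=\mathcal R(W_B)+wI,\qquad T(B)=\mathcal R(T_B),\qquad c_0=U(y_-\oplus0).$$
Then
$$A(B,w)=W(B,w)+\mathrm iT(B)=U\big((B+wI)\oplus(B^T+wI)\big)U^*,$$
and for real $p$,
$$\det p(W(B,w),T(B))=f_p(B,w)\,\overline{f_p(B,\bar w)} . \tag{3.5}$$

Our system will be a finite direct sum of blocks $A(B,w)$, with $B\in\mathcal S_\delta$ and $w\in[-1,1]$, each with right-hand side $c_0$. Its imaginary part is nonsingular. By (3.3) its condition number is at most $C_0/\delta$ for some $C_0=C_0(d)$, so we take $\delta=C_0/\kappa$.

*Form of the residual.* Consider any run on any such direct sum. Its polynomials and linear combinations, however they were selected, can be applied to a variable block $(B,w)$. Induction on the steps and Cramer's rule show that the resulting residual is
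$$r(B,w)=c_0-A(B,w)\frac{Z(B,w)}{F(B,w)} .$$
Here $Z$ is a vector polynomial, and $F$ is the product of the determinants (3.5) over the steps that are solves. The polynomial $F$ is real, so conjugation preserves this form. It does not vanish at the blocks of the system, since the inner matrices are nonsingular. Both $F$ and $Fr$ have total degree at most $K=2Ndk+1$ in $w$ and the real coordinates of $B$.

*An average lower bound.* Choose $B$ uniformly in $\mathcal S_\delta$. Given $B$, choose $w\in[-1,1]$ according to the harmonic measure $h_B$ at $-\lambda(B)$ of the complement of the interval. Denote the joint law by $\mathbb P$.

Fix $B$, and put $\lambda=\lambda(B)$ and $b=U(y(B)\oplus0)$. Then
$$b^*r(B,w)=b^*c_0-(w+\lambda)\frac{b^*Z(B,w)}{F(B,w)} .$$
By Lemma 3.5, for almost all $B$ the quantities $G_{p_j}(B)$ belonging to the solves are finite. For these $B$ we have $F(B,-\lambda)\ne0$, so the rational function $b^*r$ has modulus at least $0.95$ at $w=-\lambda$. Apply the Poisson–Jensen identity
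$$\int\ln|w-\mu|\,dh_B(w)=\ln|\lambda+\mu|+g(-\lambda,\mu)-g(-\lambda,\infty)$$
to the linear factors of its numerator and denominator. For $Y=\ln|b^*r|$, discarding nonnegative terms gives
$$\int Y\,dh_B\ge\ln0.95-G(B),\qquad G(B)=K\,g(-\lambda,\infty)+\sum_{\text{solves}}G_{p_j}(B).$$
By (3.4) and Lemma 3.5, $\mathbb E\,G\le C_1k\delta$ for some $C_1=C_1(d)$.

We need a truncated form of this estimate. The variance of $\ln|w-\mu|$ under the arcsine measure is bounded uniformly in $\mu$, as follows from
$$|\cos\vartheta-\mu|=\frac{|e^{\mathrm i\vartheta}-z'|\,|e^{-\mathrm i\vartheta}-z'|}{2|z'|}$$
and the Fourier series of the logarithm. The density of $h_B$ with respect to that measure is at most $C/\delta$. Since $Y$ involves at most $2K$ linear factors, its variance under $h_B$ is at most some $\tau>0$ depending only on $d,k,\delta$.

Put $Y_0=Y-\int Y\,dh_B$. Since $\min(x,\tau)\ge x-x^2/(4\tau)$ and $\ln0.95-G\le0$,
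$$\int\min(Y,\tau)\,dh_B\ge\ln0.95-G(B)+\int\min(Y_0,\tau)\,dh_B\ge\ln0.95-G(B)-\tfrac14 .$$
Jensen's inequality now yields
$$\mathbb E\min(\|r\|^2,e^{2\tau})\ge0.95^2\,e^{-1/2}e^{-2C_1k\delta}\ge\tfrac12e^{-2C_1k\delta}. \tag{3.6}$$

*One finite system for all runs.* The sets $\{q>0\}$, where $q$ is a real polynomial of degree at most $2K$ in the coordinates of $(B,w)$, form a Vapnik–Chervonenkis class [9]. Empirical measures converge almost surely and uniformly on such a class [21]. Hence there is a finite sample of points $(B,w)$ whose empirical measure differs from $\mathbb P$ by at most $\frac14e^{-2\tau-2C_1k\delta}$ on all these sets. We use this sample to form the direct sum. It depends only on $d,k,\delta$.

For any run on this system, the sets $\{\|Fr\|^2-tF^2>0\}$ belong to the class. Integrating over $0<t<e^{2\tau}$ and using (3.6), we find that the sample mean of $\|r\|^2$ is at least $\frac14e^{-2C_1k\delta}$. This mean equals $\|c-Au_k\|^2/\|c\|^2$, so the theorem holds with $C_d=C_0C_1$. □

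**Remark 3.1.** By Theorem 3.1 and (2.2), for fixed $d$, $\kappa\ge\kappa_d$ and $\varepsilon\le\frac14$, the optimal worst-case number of steps is $\Theta_d(\kappa\log(1/\varepsilon))$. In contrast, the hard system is solved exactly by two solves with $T$ and one with $T+WT^{-1}W$. A single nested inverse therefore reduces the number of solves from order $\kappa$ to a constant.

**Remark 3.2.** The constants are not explicit, and the order of the hard system depends on $d$, $k$ and $\kappa$. The fixed degree bound matters for our examples. They satisfy $\operatorname{cond}(T)\le C$, so some polynomial $q$ of degree $O_d(\log\kappa)$ has $\|q(T)^{-1}-T\|\le\frac13\sigma_{\min}(A)$. Replacing one block $T$ in (1.2) by $q(T)^{-1}$ gives an iteration with convergence factor at most $\frac12$ and inner matrix $T+Wq(T)W$. The theorem also makes no claim about preconditioners that are not built from polynomials in $W$ and $T$, such as incomplete factorisations of $A$.

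## 4. A Randomly Rotated Method and its Convergence

We now determine how the worst-case cost grows as definiteness is lost. For $1\le\chi\le\kappa$, let $\mathcal C(\chi,\kappa)$ be the class of systems (1.1) with
$$\|A^{-1}\|\le1,\qquad\|A\|\le\kappa,\qquad T\succeq-\chi I. \tag{4.1}$$
No sign condition is imposed on $W$. Let $\nu$ be the radius of the largest disc about the origin contained in the field of values of $A$, with $\nu=0$ if there is none. After multiplication by a suitable complex scalar, every system satisfies (4.1) with $\kappa=\operatorname{cond}(A)$ and $\chi=\max(1,\nu\|A^{-1}\|)$. We assume that the bounds in (4.1) are known.

Put
$$D=T+2\chi I,\qquad A_\alpha=W+\mathrm i(D+\alpha I),\qquad \hat A=A_\chi=A+3\mathrm i\chi I .$$
Then $\chi I\preceq D\preceq3\kappa I$, and we write $\|x\|_D^2=x^*Dx$. Let
$$\ell=\ln(24\kappa/\chi),\qquad J=\lceil\ell^2\rceil,\qquad\alpha_j=\chi e^{j\ell/J}.$$

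We first approximate $\hat A^{-1}$. The inner matrices involve real combinations of the two parts, as in the PGSOR and PBM methods, but with a Cauchy distributed parameter. The identity for the mean of the resulting resolvent goes back to Lloyd [16], and its time-domain form underlies the method of An *et al.* [1].

**Algorithm 4.1.** (Estimation of $\hat A^{-1}r$.) Put $r_0=r$. For $j=0,\dots,J$:

(1) draw $\omega_j$ independently with density $1/(\pi(1+\omega^2))$, and put $W_j=W+\omega_jD$;

(2) solve $(W_j^2+\alpha_j^2I)s_j=r_j$;

(3) compute $y_j=(W_j-\mathrm i\alpha_jI)s_j$;

(4) if $j<J$, put $r_{j+1}=r_j+\mathrm i(\alpha_{j+1}-\alpha_j)y_j$.

Return $y_J$.

**Lemma 4.1.** *If $x=\hat A^{-1}r$, then $\mathbb E\,y_J=x$ and $\mathbb E\|y_J-x\|_D^2\le\frac12\|x\|_D^2$.*

*Proof.* The function $R(\omega)=(W+\omega D+\mathrm i\alpha I)^{-1}$ is holomorphic and bounded by $1/\alpha$ for $\operatorname{Im}\omega\ge0$. Poisson's formula gives $\mathbb ER=R(\mathrm i)=A_\alpha^{-1}$. For real $\omega$ we have $R^*R=(R^*-R)/(2\mathrm i\alpha)$, so
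$$\mathbb E\,R^*R=\alpha^{-1}A_\alpha^{-*}(D+\alpha I)A_\alpha^{-1}.$$
Hence, for every vector $v$,
$$\mathbb E\|Rv-A_\alpha^{-1}v\|^2=\alpha^{-1}\|A_\alpha^{-1}v\|_D^2 . \tag{4.2}$$
If $A_\alpha z=v$, then $\|z\|_D^2+\alpha\|z\|^2=\operatorname{Im}z^*v\le\|z\|\|v\|$. Therefore
$$\|A_\alpha^{-1}v\|_D^2\le\|v\|^2/(4\alpha). \tag{4.3}$$

Put $x_j=A_{\alpha_j}^{-1}r_j$, so that $x_0=x$. By (2.1), the conditional mean of $y_j$ given the earlier draws is $x_j$. Step (4) gives
$$x_{j+1}=x_j+\mathrm i(\alpha_{j+1}-\alpha_j)A_{\alpha_{j+1}}^{-1}(y_j-x_j).$$
Thus $x_0,\dots,x_J,y_J$ is a martingale. By (4.2) and (4.3), the passage from $x_j$ to $x_{j+1}$ multiplies the mean square $D$-norm by at most
$$1+\frac{(\alpha_{j+1}-\alpha_j)^2}{4\alpha_j\alpha_{j+1}}=\cosh^2\frac{\ell}{2J}\le e^{\ell^2/(4J^2)} .$$
The passage from $x_J$ to $y_J$ multiplies it by at most $1+\|D\|/\alpha_J\le\frac98$. So $\mathbb E\|y_J\|_D^2\le\frac98e^{1/4}\|x\|_D^2\le\frac32\|x\|_D^2$, and subtracting $\|x\|_D^2$ proves the lemma. □

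Starting from zero, perform $\lceil\log_2(24\kappa/\chi)\rceil$ rounds of iterative refinement with independent runs of Algorithm 4.1. Since $\operatorname{cond}(D)\le3\kappa/\chi$, this produces in $O(\ell^3)$ steps an estimate $\tilde x$ with
$$\mathbb E\,\tilde x=x,\qquad\mathbb E\|\tilde x-x\|^2\le\tfrac18\|x\|^2 . \tag{4.4}$$
Systems with $\hat A^*$ are handled by conjugation.

The outer iteration is an averaged form of Korpelevich's extragradient method [14], applied to
$$\Gamma(u,y)=\tfrac15\big(\hat A^{-*}A^*y,\ \hat A^{-1}(c-Au)\big).$$
Let $\tilde\Gamma$ denote an evaluation of $\Gamma$ in which both solves are replaced by fresh estimates satisfying (4.4).

**Method 4.1.** (One cycle of the randomly rotated method.) Given $u$, put $\zeta_0=(u,0)$ and $K=\lceil120\chi\rceil$. Compute
$$\zeta_{j+1}=\zeta_j-\tilde\Gamma\big(\zeta_j-\tilde\Gamma(\zeta_j)\big),\qquad j=0,\dots,K-1,$$
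and return the first block $u^+$ of $K^{-1}\sum_{j<K}\zeta_j$.

**Theorem 4.1.** *Under (4.1), Method 4.1 uses $O(\chi\ell^3)$ steps of degree at most two, and all its solves have real symmetric positive definite matrices. It satisfies*
$$\mathbb E\|u^+-A^{-1}c\|^2\le\tfrac14\|u-A^{-1}c\|^2 .$$

*Proof.* The statements about the steps follow from the construction. Put $M=\hat A^{-1}A=I-3\mathrm i\chi\hat A^{-1}$. Since $\|\hat A^{-1}\|\le1/(2\chi)$, we have $\|M\|\le\frac52$. Also $\|M^{-1}\|=\|I+3\mathrm i\chi A^{-1}\|\le4\chi$. With $z_j=\zeta_j-(A^{-1}c,0)$, we have $\Gamma(\zeta_j)=Sz_j$, where
$$S=\frac15\begin{pmatrix}0&M^*\\-M&0\end{pmatrix}=-S^*,\qquad\|S\|\le\tfrac12,\qquad\|S^{-1}\|\le20\chi .$$

Let $\xi_j$ and $\xi_j'$ be the errors of the inner and outer evaluations of $\Gamma$ in step $j$. Then
$$z_{j+1}=(I-S+S^2)z_j+\eta_j,\qquad\eta_j=S\xi_j-\xi_j' . \tag{4.5}$$
Given the past, $\xi_j$ and $\xi_j'$ have mean zero and are uncorrelated. By (4.4) and $\|I-S\|^2\le\frac54$, their conditional mean squares are at most $\frac18\|Sz_j\|^2$ and $\frac18(\frac54+\frac1{32})\|Sz_j\|^2$, respectively. Hence the $\eta_j$ are martingale differences with $\mathbb E\|\eta_j\|^2\le\frac14\mathbb E\|Sz_j\|^2$.

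Since $S$ is skew-Hermitian,
$$\|(I-S+S^2)z\|^2=\|z\|^2-\|Sz\|^2+\|S^2z\|^2\le\|z\|^2-\tfrac34\|Sz\|^2 .$$
So $\mathbb E\|z_{j+1}\|^2\le\mathbb E\|z_j\|^2-\frac12\mathbb E\|Sz_j\|^2$. Summation gives
$$\mathbb E\|z_K\|^2\le\|z_0\|^2,\qquad\mathbb E\Big\|\sum_{j<K}\eta_j\Big\|^2\le\tfrac12\|z_0\|^2 .$$
Finally, (4.5) implies
$$S(I-S)\sum_{j<K}z_j=z_0-z_K+\sum_{j<K}\eta_j .$$
As $\|(I-S)^{-1}\|\le1$, the root mean square norm of $K^{-1}\sum_{j<K}z_j$ is at most $60\chi\|z_0\|/K\le\frac12\|z_0\|$. □

**Corollary 4.1.** *Let $d\ge2$, $\kappa_d\le\chi\le\kappa$ and $0<\varepsilon\le\frac14$. Let $k_*$ be the least positive number of steps with which a possibly randomised method of degree $d$ attains root mean square relative residual at most $\varepsilon$ throughout $\mathcal C(\chi,\kappa)$. Then*
$$\frac{\chi}{2C_d}\ln\frac1\varepsilon\ \le\ k_*\ \le\ C'\chi\,\ln^3\!\Big(\frac{24\kappa}\chi\Big)\ln\frac\kappa\varepsilon ,$$
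*where $C'$ is an absolute constant. The upper bound holds for all $1\le\chi\le\kappa$.*

*Proof.* Apply Theorem 3.1 with $\chi$ in place of $\kappa$, and scale the system so that $\|A^{-1}\|=1$. Then $\|T\|\le\|A\|\le\chi$, so it belongs to $\mathcal C(\chi,\kappa)$. This gives $\frac12\exp(-C_dk_*/\chi)\le\varepsilon$, and hence the lower bound.

For the upper bound, start from zero and run $s=\lceil\log_2(\kappa/\varepsilon)\rceil$ cycles of Method 4.1. The root mean square residual is at most $\kappa2^{-s}\|A^{-1}c\|\le\varepsilon\|c\|$. □

## 5. Concluding Remarks

For general complex symmetric systems, real polynomial inner solves of fixed degree cannot improve the worst-case order of CGNR. Some structural hypothesis, such as the dominance used by Liao and Zhang, is therefore necessary for every preconditioner of this kind to do better. On the classes $\mathcal C(\chi,\kappa)$ with large $\chi$, the optimal cost is linear in $\chi$ up to logarithmic factors. If one of $W$ and $T$ is semidefinite, we may take $\chi=1$ after a rotation, and the upper bound is polylogarithmic in $\kappa$.

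These results count exact products and solves. Method 4.1 is intended to establish the order of complexity, and we have not tested it numerically. It remains open to close the logarithmic gap in Corollary 4.1, and to determine the worst-case cost when the degree grows with $\kappa$.
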